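# Probabilistic Decision Graphs – Near-Optimal Compilation of Positive Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic decision graph (PDG) can be exponentially larger than an arithmetic circuit, or a junction tree with hidden variables, for the same distribution. We show that this gap almost closes on broad classes of strictly positive graphical models. Take an Ising model on any graph, at a fixed temperature, with polynomially bounded integer couplings. If a monotone arithmetic circuit of size $s$ represents it, even approximately, then a PDG of size quasi-polynomial in $s$ represents it exactly. For interactions of any fixed order, the same holds with hidden-variable junction trees in place of circuits. For arbitrary real pairwise couplings, every exact junction tree of this kind can be replaced by a pointwise accurate PDG of quasi-polynomial size. The PDGs are computed from the model alone, in quasi-polynomial time. These results rest on unconditional lower bounds, valid for each individual model, in terms of the rank-width of its interactions. A quasi-polynomial loss is unavoidable.

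## 1 Introduction

Exact inference in a graphical model usually begins by compiling the model into a data structure on which queries take linear time. For junction trees, the cost depends only on the graph. Later languages were designed to profit from the numerical parameters as well. Among them are probabilistic decision graphs (Bozga & Maler 1999, Jaeger 2004), arithmetic circuits (Darwiche 2003) and sum-product networks (Poon & Domingos 2011). PDGs are the most restrictive of these: they read the variables along one fixed forest and never sum over a hidden state.

Jaeger (2004) proved that a junction tree converts to a PDG of linear size, and that a PDG converts to a junction tree of quadratic size once hidden variables are admitted. He observed that earlier attempts to exploit parameter structure had come without a measure of the gain, and he likened the choice of a forest to the triangulation of a Bayesian network. Three questions remain. Which property of a model determines the size of its smallest compiled form? How much more than PDGs can hidden variables or general circuits achieve? Can a nearly smallest representation be found?

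We answer these questions, up to quasi-polynomial factors, for several classes of strictly positive models. The relevant property is a width defined by the ranks of the interactions across cuts (section 2). Small width gives a small PDG, and a suitable forest can be computed (section 3). Our main results are converses. For pairwise models with integer couplings, large width forces *every* monotone arithmetic circuit to be large (section 4). For integer interactions of higher order, and for arbitrary real pairwise couplings, it forces every junction tree with hidden variables to be large (section 5). One compilation algorithm is therefore nearly optimal on every such input, even against far richer languages. Section 6 marks the limits of these statements by examples.

No bound on degree or treewidth is assumed, and no complexity-theoretic hypothesis is used.

## 2 Definitions

We consider binary variables $X_1,\dots,X_n$ with $n\ge2$, and identify them with their indices. Logarithms have base 2. An integer $d\ge2$ is fixed, and constants in $O(\cdot)$ depend only on $d$. Operations on numerical parameters have unit cost.

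**Definition 2.1** A *network of order $d$* consists of a number $\beta>0$ and a multilinear polynomial
$$h(z)=\sum_{|I|\le d}c_I\prod_{i\in I}z_i .$$
It defines the distribution $P(z)\propto2^{\beta h(z)}$ on $\{0,1\}^n$. We write $B\ge1$ for a bound on the numbers $|c_I|$ with $|I|\ge2$. The network is *integral* if these $c_I$ are integers. For $d=2$, the *coupling matrix* $J$ has entries $J_{ij}=c_{\{i,j\}}$ and zero diagonal.

Every strictly positive Markov network with factors on at most $d$ variables has this form. So does every strictly positive Bayesian network with fewer than $d$ parents per node, before or after conditioning on evidence. Integral networks include Ising models with integer couplings and arbitrary external fields, systems of soft constraints with a common weight, and Bayesian networks of noisy gates with a common error probability.

**Definition 2.2** (Jaeger 2004) A *PDG* $G$ consists of a rooted forest on the variables and a set $V_i$ of nodes for each $X_i$, with $|V_i|=1$ for roots. Each $\nu\in V_i$ carries a distribution $p^\nu$ on $\{0,1\}$. For each value of $X_i$ and each child $X_j$ of $X_i$, it has one successor in $V_j$. An instantiation $z$ thus reaches one node $\nu_i(z)$ in every $V_i$, and
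$$P_G(z)=\prod_i p^{\nu_i(z)}_{z_i}.$$
The size of $G$ is $2\sum_i|V_i|$.

**Definition 2.3** A *hidden junction tree* is a junction tree over the $X_i$ and any further finite-valued variables, with a nonnegative table on each clique. It computes the product of its tables, summed over the further variables. Its size is the number of table entries.

A *circuit* is a directed acyclic graph of binary sum and product gates whose leaves are nonnegative constants or indicators $[X_i=a]$. The *scope* of a gate is the set of variables below it. The children of a sum have equal scopes, the children of a product have disjoint scopes, and the output has full scope. The size is the number of gates, including leaves.

A representation computing $f$ has *distortion* $\lambda\ge1$ if $P\le f\le\lambda P$ everywhere. It is *exact* if $\lambda=1$.

Circuits need not be deterministic, and different gates may split the variables in unrelated ways. Both PDGs and hidden junction trees convert to circuits of polynomial size.

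For a set $S$ of variables with complement $\bar S$, we write instantiations as $(x,y)$, with $x$ on $S$ and $y$ on $\bar S$.

**Definition 2.4** The *mixed part* $g_S(x,y)$ is the sum of the monomials of $h$ that meet both $S$ and $\bar S$. Let $r(S)$ be the rank of the matrix $(c_{I\cup I'})$, indexed by nonempty $I\subseteq S$ and nonempty $I'\subseteq\bar S$. We say that $S$ *balances* $U$ if $|U|/3\le|S\cap U|\le2|U|/3$. The *width* $w$ of the network is the least integer $k\ge1$ such that every set $U$ of at least two variables is balanced by some $S$ with $r(S)\le k$.

Monomials form a basis of the functions on a cube, so $r(S)$ is also the rank of the matrix of values of $g_S$. For $d=2$ we have $g_S(x,y)=x^TJ[S,\bar S]y$, and for $J\ne0$ the width agrees up to a constant factor with the rank-width of $J$ over the reals (Oum & Seymour 2006). A complete graph with equal couplings has width 1 and treewidth $n-1$.

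We use only the following standard properties of the two richer languages.

**Lemma 2.5** Let $|U|\ge2$.

(a) If a circuit of size $s$ computes $f$, there are at most $s$ functions $f_j=a_jb_j$ with $f_j\le f\le\sum_jf_j$. Here $a_j,b_j\ge0$ depend only on $S_j$ and $\bar S_j$ respectively, and each $S_j$ balances $U$.

(b) If a hidden junction tree of size $s$ computes $f$, there is a single $S$ balancing $U$ such that $f(x,y)=\sum_{j\le s}a_j(x)b_j(y)$ with $a_j,b_j\ge0$.

**Proof:** (a) Expand $f$ as a sum over parse trees, which keep one child of each sum and both children of each product. Descend a parse tree, always taking a child whose scope contains the most variables of $U$. The first gate with at most $2|U|/3$ of them has a scope that balances $U$. For each gate $j$ with such a scope, let $f_j$ be the sum over the parse trees containing $j$. The gate occurs at most once in each, so $f_j$ is the value of $j$ times a function of the remaining variables.

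(b) For each $i$, attach a new leaf $\{X_i\}$ to a clique containing $X_i$. Duplicate cliques to make the tree binary, giving all new cliques the table 1. The same descent finds an edge such that the set $S$ of variables whose new leaves lie below it balances $U$. The separator of this edge has at most $s$ instantiations, and each contributes one product $a_j(x)b_j(y)$. □

The *density* of a subset of a cube is the fraction of points it contains. We repeatedly use the fact that an affine subspace of dimension $k$ contains at most $2^k$ points of a cube, since some $k$ coordinates determine its points (Odlyzko 1988).

## 3 Construction of PDGs

To find a good variable order we use a submodular substitute for $r$. Let $H=(\partial_i\partial_jh)$, and let $t(S)$ be the rank of $H[S,\bar S]$ over the field of rational functions. As for any symmetric matrix, we have $t(S)=t(\bar S)$, $t(\{i\})\le1$, and
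$$t(S\cap Z)+t(S\cup Z)\le t(S)+t(Z). \tag{1}$$
For $d=2$ the functions $t$ and $r$ coincide.

**Lemma 3.1** $t(S)\le r(S)<(t(S)+1)^{(d-1)^2}$.

**Proof:** If $g_S=\sum_{j\le r(S)}u_j(x)v_j(y)$, then $H[S,\bar S]=\sum_j\nabla u_j\nabla v_j^T$. This gives the first inequality.

For the second, consider a real polynomial map $\Phi$ of degree at most $e$ whose Jacobian has maximum rank $k$. By the constant rank theorem, the image of some open set lies in the image of a $k$-dimensional affine subspace. On that subspace $\Phi$ is a combination of at most $(k+1)^e$ monomials, one of them constant. An affine function that vanishes on the image of an open set vanishes on the whole image. Hence the affine hull of the image of $\Phi$ has dimension less than $(k+1)^e$.

Apply this, for fixed real $y$, to $x\mapsto\nabla_yg_S(x,y)$, which vanishes at $x=0$. These gradients span a space of dimension less than $(t(S)+1)^{d-1}$. That dimension bounds the Jacobian rank of $y\mapsto(g_S(x,y))_{x\in\{0,1\}^S}$, which vanishes at $y=0$. A second application gives the claim. □

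The next proof is the decomposition procedure of Oum and Seymour (2006).

**Lemma 3.2** In time $2^{O(w)}n^{O(1)}$ one can compute an order of the variables in which every initial segment $S$ satisfies $t(S)\le(3w+1)\log n$. The algorithm is deterministic for $d=2$. For $d>2$ it succeeds with probability at least $1-2^{-n}$.

**Proof:** For $d>2$, evaluate $H$ at a random point of $\{1,\dots,d8^n\}^n$. Each minor has degree at most $dn$, so by the Schwartz–Zippel lemma all $2^n$ values of $t$ are preserved with the stated probability.

For $k=1,2,\dots$ we try to split the set of all variables recursively into singletons, keeping $t(Z)\le3k+1$ for every part $Z$. If $t(Z)\le3k$, split off any one variable. Otherwise choose $U\subseteq\bar Z$ indexing a column basis of $H[Z,\bar Z]$, so that $|U|=3k+1$. Search for a set $S$ with
$$t(S)\le k,\qquad|U\cap S|>k,\qquad|U\setminus S|>k .$$
For each choice of $U\cap S$ this is a submodular minimization, which takes polynomial time (Grötschel, Lovász & Schrijver 1981). Such an $S$ exists when $k\ge w$. Since $t(Z\cup S)\ge\operatorname{rank}H[Z,U\setminus S]>k$, inequality (1) gives $t(Z\cap S)<t(Z)$. Symmetrically, $t(Z\setminus S)<t(Z)$. Both sets are therefore proper subsets of $Z$, and we split $Z$ into them.

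List the leaves of the resulting tree, visiting the larger child first. A path from the root enters a second child at most $\log n$ times. Every proper initial segment is thus a union of at most $\log n$ parts, and (1) gives the bound. □

**Theorem 3.3** (a) An integral network has an exact PDG of size $(nB)^{O((w\log n)^{(d-1)^2})}$.

(b) Let $d=2$, $\beta=1$ and $0<\varepsilon\le1$, with arbitrary real couplings. There is a PDG of size $(nB/\varepsilon)^{O(w\log n)}$ with $|\log(P_G/P)|\le\varepsilon$ everywhere.

Both PDGs can be computed in time polynomial in these size bounds, with the success probability of Lemma 3.2.

**Proof:** Take the order of Lemma 3.2 as the forest. For an instantiation $x$ of an initial segment $S$, put
$$\varphi_x(y)=h(x,y)-h(x,0)=g_S(x,y)+h(0,y)-h(0,0).$$
If the next variable takes the value $a$, then
$$\varphi_x(a,y')=\varphi_x(a,0)+\varphi_{xa}(y'). \tag{2}$$

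(a) Level by level, create one node for each distinct polynomial $\varphi_x$. Its edge labeled $a$ leads to $\varphi_{xa}$ and has weight $2^{\beta\varphi_x(a,0)}$. By (2) this is well defined, and the weights along the path of $z$ multiply to $2^{\beta(h(z)-h(0))}$. Let $\mathit{ofl}(\nu)$ be the total weight of the paths from $\nu$ to the end. Multiplying the weight of each edge $\nu\to\nu'$ by $\mathit{ofl}(\nu')/\mathit{ofl}(\nu)$ gives a PDG for $P$.

The coefficient vector of $g_S(x,\cdot)$ lies in a fixed space of dimension $r(S)$. It is determined by $r(S)$ of its coordinates, each an integer of absolute value at most $Bn^{d-1}$. The level therefore has at most $(2Bn^{d-1}+1)^{r(S)}$ nodes. Lemmas 3.1 and 3.2 give the bound.

(b) Let $\eta=\varepsilon/(2n^2)$ and $F(x)=x^TJ[S,\bar S]$. Each node now stores a representative $x$, with edge weights as before. The edge labeled $a$ leads to an existing node $\hat x$ of the next level if $\|F(xa)-F(\hat x)\|_\infty\le\eta$, and otherwise to a new node $xa$.

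The vectors stored on one level are $\eta$-separated and lie in a ball of radius $nB$ in an $r(S)$-dimensional space. By comparing volumes, there are at most $(1+2nB/\eta)^{r(S)}$ of them. Replacing $\varphi_{xa}$ by $\varphi_{\hat x}$ changes (2) by at most $n\eta$. So the logarithm of each path weight errs by at most $\varepsilon/2$, and normalization adds at most $\varepsilon/2$. □

## 4 PDGs vs. Arithmetic Circuits

A dense model may put almost all its mass on a few instantiations, so we cannot hope to show that each $f_j$ in Lemma 2.5 has little mass under $P$. Instead we count the instantiations at which $f_j$ is comparable to $f$. These satisfy a one-sided quadratic inequality, and we show that such sets are sparse.

**Lemma 4.1** Let $D\ge2$ be an integer, $m=16D$, and $M$ an invertible $m\times m$ matrix. Let $A,A'\subseteq\{0,1\}^m$ have density at least $2^{-D}$. For independent uniform $x,x'\in A$ and $y,y'\in A'$,
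$$\Pr[(x-x')^TM(y-y')>0]\ge1/32 .$$

**Proof:** Fix $x',y'$. Draw $x_1,\dots,x_{8D}$ from $A$ and $y$ from $A'$. The probability that $x_i$ lies in the affine hull of $x',x_1,\dots,x_{i-1}$ is at most $2^{i-1-15D}$. So the vectors $x_i-x'$ are linearly independent except with probability $2^{-7D}$.

If they are independent, any $7D$ of the equations $(x_i-x')^TM(y-y')=0$ confine $y$ to an affine subspace of dimension $9D$. This event has probability at most $2^{-6D}$, and there are $\binom{8D}{D}\le2^{5D}$ choices of equations. With probability at least $1-2^{-7D}-2^{-D}\ge1/2$, therefore, more than $D$ of the $8D$ values are nonzero. Each is thus nonzero with probability at least $1/16$. Now average over $x',y'$, and note that exchanging $x$ and $x'$ reverses the sign. □

**Lemma 4.2** Let $M$ be an integer matrix of rank $\rho\ge1$ with entries bounded in absolute value by $B$. Let $C$ be a set of pairs $(x,y)$ of 0/1 vectors, of density at least $2^{-\Delta}$, such that
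$$(x-x')^TM(y-y')\le\tau\quad\text{for all }(x,y),(x',y')\in C. \tag{3}$$
Then $\rho=O((1+\Delta+\tau)^2\log(2\rho B))$.

**Proof:** Put
$$q=\lfloor256(2\Delta+\tau)\rfloor+1,\qquad D=\lceil q\log(2\rho^2B+1)\rceil+2,\qquad m=16D .$$
It suffices to derive a contradiction from $\rho\ge qm$. Choose an invertible submatrix of order $qm$, and fix all other coordinates so that the density of $C$ does not decrease. Condition (3) persists. By Laplace expansion, the rows and columns can be divided into blocks of size $m$ such that the diagonal blocks $M_{11},\dots,M_{qq}$ are invertible.

*Random diagonalization.* For $k=1,\dots,q$ we draw $x_k,x'_k,y_k,y'_k\in\{0,1\}^m$ and set $u_k=x_k-x'_k$ and $v_k=y_k-y'_k$. Given the earlier draws, partition one copy of the cube by the value of $(x^TM_{kj}v_j)_{j<k}$, and another by the value of $(u_j^TM_{jk}y)_{j<k}$. Draw $x_k$ uniformly from the first cube, and $x'_k$ uniformly from the class of $x_k$. Independently, draw $y_k,y'_k$ in the same way from the second. Then
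$$u_j^TM_{jk}v_k=0\qquad(j\ne k). \tag{4}$$

Call $k$ *good* if $u_k^TM_{kk}v_k>0$. Each partition has at most $(2\rho^2B+1)^q\le2^{D-2}$ classes. So with probability at least $1/2$, the classes of $x_k$ and $y_k$ both have density at least $2^{-D}$. By Lemma 4.1, $k$ is good with probability at least $1/64$, whatever the earlier draws were.

*Uniform points.* For $\sigma\in\{0,1\}^q$, let $z^\sigma$ be the point whose $k$th block is $(x'_k,y'_k)$ if $k$ is good and $\sigma_k=1$, and $(x_k,y_k)$ otherwise. Given the earlier draws, these two pairs are uniform and exchangeable, and exchanging them does not affect goodness. Hence the selected block is uniform given the earlier draws, and each $z^\sigma$ is uniform on the whole cube. For independent uniform $\sigma,\sigma'$, Jensen's inequality now gives
$$\Pr[z^\sigma\in C,\ z^{\sigma'}\in C]=\mathbb E\big[\Pr\nolimits_\sigma[z^\sigma\in C]^2\big]\ge2^{-2\Delta}. \tag{5}$$

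*Contradiction.* Let $N$ be the number of good $k$ with $\sigma_k\ne\sigma'_k$. In these blocks $z^\sigma-z^{\sigma'}$ equals $\pm(u_k,v_k)$, and in the others it vanishes. By (4) and integrality, the left side of (3) for these two points is at least $N$. So the event in (5) implies $N\le\tau$. But each $k$ contributes to $N$ with conditional probability at least $1/128$, whence
$$\Pr[N\le\tau]\le2^\tau\,\mathbb E[2^{-N}]\le2^\tau(1-1/256)^q\le2^{\tau-q/256}<2^{-2\Delta}.$$
This contradicts (5). □

**Theorem 4.3** Suppose that an integral network of order 2 has a circuit of size $s$ and distortion $\lambda$. Put $\ell=(1+1/\beta)\log(2s\lambda)$. Then
$$w=O(\ell^2\log(nB)),$$
and the algorithm of Theorem 3.3 returns an exact PDG of size $2^{O(\ell^2\log^3(nB))}$.

**Proof:** Given $U$, apply Lemma 2.5(a). Every instantiation satisfies $f_j\ge f/s$ for some $j$. So for some $j$ the set $C=\{f_j\ge f/s\}$ has density at least $1/s$. Write $S=S_j$. For $(x,y),(x',y')\in C$, the product form of $f_j$ gives
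$$P(x,y)P(x',y')\le s^2f_j(x,y)f_j(x',y')=s^2f_j(x,y')f_j(x',y)\le(s\lambda)^2P(x,y')P(x',y).$$
On taking logarithms, all terms depending on one side only cancel, and we obtain
$$\beta\,(x-x')^TJ[S,\bar S](y-y')\le2\log(s\lambda).$$
Lemma 4.2 yields $r(S)=O(\ell^2\log(nB))$. As $U$ was arbitrary, this bounds $w$. □

**Corollary 4.4** For a family of integral networks of order 2 with fixed $\beta$ and $B=n^{O(1)}$, the following are equivalent:

- the width is polylogarithmic in $n$;
- there are exact PDGs of quasi-polynomial size;
- exact PDGs can be computed in quasi-polynomial time;
- there are circuits of quasi-polynomial size and quasi-polynomial distortion.

## 5 PDGs vs. Hidden Junction Trees

For hidden junction trees all terms in Lemma 2.5 use the same cut. This allows us to drop either the restriction to order 2 or the restriction to integer couplings.

### Higher order

We lower the degree of $h$ by taking differences. Since sums of nonnegative products are not closed under division, we first pass to a weaker property that survives this step.

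**Definition 5.1** A *rectangle* is a product $A\times A'$ of sets of instantiations of $S$ and $\bar S$. A function $g(x,y)$ is *$K$-flat* if every nonempty rectangle $R$ contains a rectangle of at least $2^{-K}|R|$ points on which $\max g-\min g\le K$.

Fixing variables preserves flatness. If $g_1$ is $K_1$-flat and $g_2$ is $K_2$-flat, then $g_1\pm g_2$ is $(K_1+K_2)$-flat. Below we write
$$L=(1+1/\beta)\log(2s\lambda)+\log(2nB).$$

**Lemma 5.2** If $P\le\sum_{j\le s}a_j(x)b_j(y)\le\lambda P$ with $a_j,b_j\ge0$, then $g_S$ is $O(L)$-flat.

**Proof:** Discard terms that vanish identically. We have $P/s\le\max_ja_jb_j\le\lambda P$. Take logarithms, divide by $\beta$, absorb the terms that depend on one side only, and round. This gives functions $\alpha_j,\gamma_j$ with values in $\mathbb Z\cup\{-\infty\}$ such that
$$\mu(x,y)=\max_j(\alpha_j(x)+\gamma_j(y))$$
differs from $g_S$ by at most $\tau=\beta^{-1}\log(s\lambda)+2$. In particular $|\mu|\le T:=\lceil Bn^d+\tau\rceil$.

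Shift each pair so that $\max\alpha_j=0$. Then $\gamma_j\le T$, and a term attaining the maximum has $\alpha_j\in[-2T,0]$ and $\gamma_j\in[-T,T]$. List the rectangles $\{\alpha_j=i\}\times\{\gamma_j=i'\}$ with values in these ranges, in order of decreasing $i+i'$. There are $N\le s(2T+1)^2$ of them. They cover all points, and the first one containing a point determines $\mu$ there.

Given $R$, go through the list while maintaining a subrectangle, initially $R$. If the next rectangle meets the current one in at least a $1/N$ fraction of both the rows and the columns of $R$, stop. Otherwise delete the rows or the columns of the intersection, whichever fraction is below $1/N$. We must stop at some point, since $N$ such deletions would leave an uncovered point. The final intersection has at least $|R|/N^2$ points and avoids all earlier rectangles. On it $\mu$ is constant, so $g_S$ varies by at most $2\tau$. □

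**Lemma 5.3** Let $g(x,y)$ be a multilinear polynomial of degree at most $d$, all of whose monomials are mixed, with integer coefficients bounded by $B$. If $g$ is $K$-flat and $K\ge\log(2nB)$, then $g$ has rank at most $K^{O(1)}$.

**Proof:** We use induction on the degree $e$ of $g$. For $e<2$ we have $g=0$. Otherwise let $a+b=e$ with $a,b\ge1$, and let $g_{ab}$ consist of the monomials with $a$ variables from $S$ and $b$ from $\bar S$.

*Separating the variables.* Color $S$ randomly with colors $1,\dots,a$, and $\bar S$ with colors $a+1,\dots,e$. In the coefficient matrix of $g_{ab}$, keep the rows and columns that use each color of their side once. Each member of a row basis survives with probability at least $d^{-a}$. Given the surviving rows, each member of a column basis for them survives with probability at least $d^{-b}$. Fix a coloring that retains at least a $d^{-d}$ fraction of the rank. The retained coefficients define an $e$-linear form $T(z^1,\dots,z^e)$, where $z^i$ ranges over vectors indexed by color $i$.

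Let $E$ and $E'$ be nonempty sets of colors from the two sides. Substituting 0/1 vectors for all other arguments of $T$ leaves a matrix, with rows indexed by the tuples for $E$ and columns by those for $E'$. Let $\rho(E,E')$ be the largest rank obtained in this way.

*Single colors.* Let $i\le a<j$, and fix 0/1 vectors $z^k$ for $k\ne i,j$. Take the alternating sum of the $2^{e-2}$ restrictions of $g$ in which each such color $k$ is set to $z^k$ or to 0. This function of $(z^i,z^j)$ is $2^{e-2}K$-flat. Only monomials containing all the other colors survive. So it equals $T(z^1,\dots,z^e)$ plus terms depending on $z^i$ alone or on $z^j$ alone.

A rectangle on which this function varies by $O(K)$ satisfies (3) for the bilinear form $T$, with $\tau=O(K)$. The entries of that form are integers bounded by $Bn^{d-2}$. Lemma 4.2 gives $\rho(\{i\},\{j\})\le K'$ for some $K'=O(K^3)$.

*Several colors.* For a color $i\notin E$ on the same side as $E$, we claim that
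$$\rho(E\cup\{i\},E')\le2\,\rho(E,E')\,\rho(\{i\},E'). \tag{6}$$
Write $k=\rho(E,E')$ and $l=\rho(\{i\},E')$, and fix a substitution for the other colors. For each tuple $p$ of indices for $E$, let $W_p$ be the span of the rows with $E$-index $p$. Unit vectors are 0/1 vectors, so $\dim W_p\le l$.

If the total rank exceeds $2kl$, there are $p_1,\dots,p_{2k+1}$ such that no $W_{p_j}$ lies in the sum of its predecessors. Substitute a random 0/1 vector for color $i$. The resulting row $p_j$ lies in $W_{p_j}$, and with probability at least $1/2$ it lies outside that sum. The rows for which this happens are linearly independent. Some substitution therefore gives rank above $k$, a contradiction. This proves (6).

Iterating (6) and its counterpart for $E'$ gives $2\rho(E,E')\le(2K')^{|E||E'|}$. Hence each $g_{ab}$ has rank $K^{O(1)}$, and so does the degree-$e$ part $g_e$ of $g$.

*Induction.* If $g_e$ has rank $\rho$, its matrix of values has at most $(2Bn^d+1)^\rho$ distinct rows, and at most as many distinct columns. So $g_e$ is $K^{O(1)}$-flat, and so is $g-g_e$. The induction hypothesis applied to $g-g_e$ completes the proof. □

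**Theorem 5.4** Suppose that an integral network of order $d$ has a hidden junction tree of size $s$ and distortion $\lambda$. Then $w\le L^{O(1)}$, and the algorithm of Theorem 3.3 returns an exact PDG of size $2^{L^{O(1)}}$.

**Proof:** Given $U$, take $S$ from Lemma 2.5(b). Lemmas 5.2 and 5.3 give $r(S)\le L^{O(1)}$. □

### Real couplings

Arbitrary real couplings may be too weak, or cancel too closely, to be detected by inequalities such as (3). For exact representations we can argue algebraically. We use Bézout's inequality in the following form (Heintz & Schnorr 1980): a subset of $\mathbb C^m$ defined by any family of polynomials of degree at most $e\ge1$ has at most $e^m$ irreducible components.

**Lemma 5.5** Let $M$ be a real matrix with at most $n$ columns. If the matrix $(2^{x^TMy})$, indexed by 0/1 vectors, has rank at most $s$, where $s\ge2$, then $\operatorname{rank}M=O(\log^5s\,\log n)$.

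**Proof:** Put $m=\lfloor\log s\rfloor+1$ and $Q=(2n+1)^{8m^3}$. We first show:

(I) For any $m$ rows $M_1,\dots,M_m$ there is a nonzero $\chi\in\{-1,0,1\}^m$ such that the form $\ell_\chi(y)=\sum_i\chi_iM_iy$ takes at most $Q$ values on the cube.

Since $2^m>s$, some nonzero multilinear polynomial $p$ vanishes at all the points $\zeta(y)=(2^{M_1y},\dots,2^{M_my})$ of the group $(\mathbb C^*)^m$. Take any partition of the columns into $m$ classes, and let $\Sigma_j$ be the set of $\zeta(y)$ with $y$ supported in class $j$. Let $Z_0$ be the zero set of $p$ in the group, and put
$$Z_j=\{z: z\Sigma_j\subseteq Z_{j-1}\}.$$
These sets decrease, contain the identity, and are defined by polynomials of degree at most $m$. As $\dim Z_0<m$, we have $\dim Z_j=\dim Z_{j-1}$ for some $j\le m$.

Let $Y$ be an irreducible component of $Z_j$ of that dimension. Each translate $Y\sigma$ with $\sigma\in\Sigma_j$ is a component of $Z_{j-1}$. So $\Sigma_j$ meets at most $m^m$ cosets of the stabilizer $\Gamma$ of $Y$. For $z\in Y$, the function $\sigma\mapsto p(z\sigma)$ vanishes on $\Gamma$. Distinct characters of a group are linearly independent, so two monomials of $p$ agree on $\Gamma$. Let $\chi$ be the difference of their exponent vectors. Then $\ell_\chi$ takes at most $m^m$ values on the vectors supported in class $j$.

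Call a set of columns *dissociated* for $\chi$ if the corresponding coefficients of $\ell_\chi$ have pairwise distinct subset sums. Suppose that every nonzero $\chi$ has a dissociated set of size $8m^3$, and partition the columns at random. By Chernoff's bound, a given class receives at most $4m^2$ members of a given set with probability at most $\exp(-m^2)$. Since $m3^m\exp(-m^2)<1$, there is a partition for which every $\ell_\chi$ takes more than $2^{4m^2}>m^m$ values on every class. This contradicts the preceding paragraph.

So some $\chi$ has a maximal dissociated set of size below $8m^3$. By maximality, every coefficient of $\ell_\chi$ is a $\{-1,0,1\}$-combination of those in the set. This proves (I).

Now form $q=\lfloor\operatorname{rank}M/m\rfloor$ disjoint groups from a row basis of $M$, and apply (I) to each. We obtain disjointly supported vectors $\chi_1,\dots,\chi_q$ and linearly independent forms $\ell_1,\dots,\ell_q$. The set
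$$\Psi=\{(2^{\ell_1(y)},\dots,2^{\ell_q(y)}): y\text{ a 0/1 vector}\}$$
has at least $2^q$ points, and each coordinate takes at most $Q$ values on it.

Let $x^0$ indicate the negative entries of the $\chi_k$. For $\sigma\in\{0,1\}^q$, the vector $x^0+\sum_k\sigma_k\chi_k$ is a 0/1 vector. Up to a scaling of the columns, the corresponding rows of $(2^{x^TMy})$ are the squarefree monomials evaluated on $\Psi$. These therefore span a space of dimension at most $s$.

Fix a monomial order, and call a monomial *standard* if on $\Psi$ it is not a linear combination of smaller ones. The standard monomials form a basis of the functions on $\Psi$. They are closed under taking divisors, and their exponents are below $Q$. At most $s$ of them are squarefree, so they have at most $s$ different supports, each of size at most $\log s$. Hence $2^q\le|\Psi|\le sQ^{\log s}$, which gives $q=O(m^4\log n)$. □

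**Theorem 5.6** Suppose that a network of order 2, with $\beta=1$ and arbitrary real couplings, has an exact hidden junction tree of size $s$. Then $w=O(\log^5s\,\log n)$. For $0<\varepsilon\le1$, the algorithm of Theorem 3.3 returns a PDG of size
$$(nB/\varepsilon)^{O(\log^5s\,\log^2n)}$$
with $|\log(P_G/P)|\le\varepsilon$ everywhere.

**Proof:** Given $U$, take $S$ from Lemma 2.5(b). The matrix $(P(x,y))$ has rank at most $s$, and differs from $(2^{x^TJ[S,\bar S]y})$ only by scalings of rows and columns. Apply Lemma 5.5. □

The pointwise guarantee makes every conditional probability correct within a factor $2^{2\varepsilon}$, however unlikely the evidence. The proof does not use nonnegativity of the tables, so the theorem also holds for tree tensor networks with complex entries.

## 6 Limits of the Simulations

The first two examples have order 2 and nonzero couplings between all pairs. In a PDG, $\log P_G$ is a sum of terms each depending on a single branch of the forest. For these examples the forest must therefore be a linear order. Instantiations of an initial segment $S$ that reach the same node induce the same conditional distribution, and hence the same vector $x^TJ[S,\bar S]$. Throughout, $\beta=1$.

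**Example 6.1** *A quasi-polynomial loss is necessary in Theorems 4.3 and 5.4.* Place $n=3^k$ variables at the leaves of a complete ternary tree. Let $N_v$ count the ones below $v$, and put $h=\sum_v\binom{N_v}{2}$. Then $J_{ij}$ is the number of common ancestors of $i$ and $j$, so $B=k$. With the $N_v$ as hidden variables there is a junction tree of size $O(n^5)$.

Consider any order. Give each leaf its position as a key, and each inner vertex the median of its children's keys. A vertex of height $j$ has at least $2^j$ leaves at positions up to its key. Follow the median children along a path $v_0,\dots,v_k$ from the root, and let $S$ be the initial segment ending at $v_k$.

For $i<k$, one side child of $v_i$ contains a set $A_i\subseteq S$ of $2^{k-i-1}$ leaves, and the other contains a leaf $j_i\notin S$. The coupling between $A_i$ and $j_{i'}$ is $1+\min(i,i')$, and these numbers form an invertible matrix. Set all other variables of $S$ to 0. Different vectors of counts on the $A_i$ then reach different nodes. Every PDG thus has size at least $2^{k(k-1)/2}=n^{\Omega(\log n)}$.

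**Example 6.2** *Theorem 5.6 cannot give an exact PDG of size independent of the couplings.* Let $J_{ij}=2^i+2^j$. With $N=\sum_iz_i$ we have $h=(N-1)\sum_i2^iz_i$. Taking $N$ and the partial sums of the $z_i$ as hidden variables gives a junction tree of size $O(n^4)$. In any order, let $S$ consist of the first $n-2$ variables. The two coordinates of $x^TJ[S,\bar S]$ determine $\sum_{i\in S}2^ix_i$, and hence $x$. Every exact PDG has at least $2^{n-2}$ nodes.

**Example 6.3** *Theorem 4.3 fails for order 3.* Take variables on an $m\times m$ grid and a switch variable $z_0$. Let $h=z_0h_1+(1-z_0)h_0$, where $h_1$ and $h_0$ are the sums of $z_iz_j$ over the horizontal and the vertical edges respectively. Each value of the switch leaves independent chains, so there is a circuit of size $O(n)$.

A set balancing the grid variables cuts $\Omega(m)$ edges in one of the two directions. These contain an induced matching of size $\Omega(m)$. Set the switch accordingly, and set all unmatched grid variables to 0. Across the cut, $P$ becomes a multiple of a Kronecker product of $\Omega(m)$ invertible $2\times2$ matrices. By Lemma 2.5(b), every exact hidden junction tree has size $2^{\Omega(\sqrt n)}$. By the quadratic simulation of Jaeger (2004, Theorem 5.3), so does every PDG.

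## 7 Related Work

Treewidth is known to be necessary for efficient inference when the parameters are chosen adversarially, under complexity-theoretic and, in some versions, graph-theoretic assumptions (Chandrasekaran, Srebro & Harsha 2008, Kwisthout, Bodlaender & van der Gaag 2010). Such results do not say which particular parameter values are helpful. The closest unconditional results are those of Amarilli, Capelli, Monet and Senellart (2020), who relate the compiled size of monotone CNF and DNF formulas to treewidth and pathwidth. They assume bounded arity and bounded degree. Without a degree bound, treewidth no longer governs the size. To our knowledge, no earlier result determines the circuit size of arbitrary dense positive models, or removes hidden variables from their compiled forms at quasi-polynomial cost.

Quasi-polynomial simulations of tree-shaped representations by decision diagrams are given by Beame, Li, Roy and Suciu (2013) and by Berkholz, Micun and Razgon (2026). They start from restricted deterministic representations. The device of visiting subtrees in order of size, used in Lemma 3.2, is standard in such work. For unrestricted functions, exponential separations from ordered decision diagrams are known (Bova 2016). Glasser et al. (2019) compare tensor factorizations of general distributions. Ceruti, Kressner and Sulz (2024) express tree tensor ranks of pairwise Hamiltonians through cut ranks, which in our notation concerns $h$ and not $2^{\beta h}$.

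Several tools are borrowed. Counting states through a column basis follows the use of rational rank-width by Oum, Sæther and Vatshelle (2014). Lemma 2.5(a) goes back to Hyafil (1979); see Martens and Medabalimi (2014) for sum-product networks. The plan of Lemma 4.1 resembles Sherstov's (2012) argument for gap Hamming distance. The last step of Lemma 5.2 is the product method of Impagliazzo and Williams (2010). Inequality (6) is a version, for 0/1 substitutions, of a rank inequality of Briët et al. (2024). The descending chain of varieties in Lemma 5.5 is the method of zero estimates on group varieties (Masser & Wüstholz 1981).

## 8 Conclusion

For integral networks of fixed order, at fixed temperature and with polynomially bounded coefficients, one width determines the sizes of both the smallest PDG and the smallest hidden junction tree, up to quasi-polynomial transformations. For pairwise networks it also determines the size of the smallest circuit. In that case hidden states, context-dependent variable orders and multiplicative approximation together give at most a quasi-polynomial advantage over an exact PDG on a single linear order, and such a PDG can be found in comparable time.

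Some cases are not settled here. We treat arbitrary real parameters only for pairwise networks and exact junction trees, and we do not treat models with zero probabilities. The exponents in our simulations are also well above the lower bound of Example 6.1. A version of Lemma 4.2 with linear dependence on $\Delta+\tau$ would be a first step toward closing that gap.

## References

Amarilli, A., Capelli, F., Monet, M. & Senellart, P. (2020), 'Connecting knowledge compilation classes and width parameters', *Theory of Computing Systems* **64**, 861–914.

Beame, P., Li, J., Roy, S. & Suciu, D. (2013), Lower bounds for exact model counting and applications in probabilistic databases, *in* 'Proceedings of UAI-2013'.

Berkholz, C., Micun, M. & Razgon, I. (2026), 'Restructuring tree decision diagrams', arXiv:2609.21842.

Bova, S. (2016), SDDs are exponentially more succinct than OBDDs, *in* 'Proceedings of AAAI-2016'.

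Bozga, M. & Maler, O. (1999), On the representation of probabilities over structured domains, *in* 'Proceedings of CAV-99'.

Briët, J., Christandl, M., Leigh, I., Shpilka, A. & Zuiddam, J. (2024), Discreteness of asymptotic tensor ranks, *in* 'Proceedings of ITCS-2024'.

Ceruti, G., Kressner, D. & Sulz, D. (2024), 'Low-rank tree tensor network operators for long-range pairwise interactions', arXiv:2405.09952.

Chandrasekaran, V., Srebro, N. & Harsha, P. (2008), Complexity of inference in graphical models, *in* 'Proceedings of UAI-2008'.

Darwiche, A. (2003), 'A differential approach to inference in Bayesian networks', *Journal of the ACM* **50**(3), 280–305.

Glasser, I., Sweke, R., Pancotti, N., Eisert, J. & Cirac, J. I. (2019), 'Expressive power of tensor-network factorizations for probabilistic modeling', arXiv:1907.03741.

Grötschel, M., Lovász, L. & Schrijver, A. (1981), 'The ellipsoid method and its consequences in combinatorial optimization', *Combinatorica* **1**, 169–197.

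Heintz, J. & Schnorr, C.-P. (1980), Testing polynomials which are easy to compute, *in* 'Proceedings of STOC-80'.

Hyafil, L. (1979), 'On the parallel evaluation of multivariate polynomials', *SIAM Journal on Computing* **8**(2), 120–123.

Impagliazzo, R. & Williams, R. (2010), Communication complexity with synchronized clocks, *in* 'Proceedings of CCC-2010'.

Jaeger, M. (2004), 'Probabilistic decision graphs – combining verification and AI techniques for probabilistic inference', *International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems* **12**(suppl. 1), 19–42.

Kwisthout, J., Bodlaender, H. L. & van der Gaag, L. C. (2010), The necessity of bounded treewidth for efficient inference in Bayesian networks, *in* 'Proceedings of ECAI-2010'.

Martens, J. & Medabalimi, V. (2014), 'On the expressive efficiency of sum product networks', arXiv:1411.7717.

Masser, D. W. & Wüstholz, G. (1981), 'Zero estimates on group varieties I', *Inventiones Mathematicae* **64**, 489–516.

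Odlyzko, A. M. (1988), 'On subspaces spanned by random selections of ±1 vectors', *Journal of Combinatorial Theory A* **47**, 124–133.

Oum, S., Sæther, S. H. & Vatshelle, M. (2014), 'Faster algorithms for vertex partitioning problems parameterized by clique-width', *Theoretical Computer Science* **535**, 16–24.

Oum, S. & Seymour, P. (2006), 'Approximating clique-width and branch-width', *Journal of Combinatorial Theory B* **96**(4), 514–528.

Poon, H. & Domingos, P. (2011), Sum-product networks: a new deep architecture, *in* 'Proceedings of UAI-2011'.

Sherstov, A. A. (2012), 'The communication complexity of gap Hamming distance', *Theory of Computing* **8**, 197–208.
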